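\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[Auxiliary spaces for evenly spaced Lagrange elements]{The Necessary Size of an Auxiliary Space for High-Order Elements with Evenly Spaced Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how large the auxiliary space of a two-level method must be when the Poisson equation is discretized by Lagrange elements of degree $k$ with evenly spaced nodes and the smoother is pointwise Gauss--Seidel. We work on shape-regular simplicial meshes in dimension $d\ge2$. For $C\log k\le t\le k$, we show that the largest codimension of an auxiliary space whose error operator satisfies $\|E\|_A^2\le1-e^{-t}$ is, per element and up to constant factors,
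$k^{(d-1)/2}\,t^{(d+1)/2}/\log(ek/t)$.
Hence a method that deteriorates only polynomially in $k$ can leave just $O((k\log k)^{(d-1)/2})$ of the roughly $k^d/d!$ unknowns per element to the smoother. For large $k$, coarsening by a fixed ratio converges exponentially slowly, whatever the interpolation. On meshes with an interior edge, we also determine $(1-\|E\|_A^2)^{-1}$, up to powers of $k$, for polynomial auxiliary spaces. It is $4^k$ for every degree from $1$ to $\lceil k/2\rceil$, and $(16/e^2)^k$ for degree $k-1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A multilevel solver divides the error between a smoother and a coarse space. For low-order discretizations of the Poisson equation, pointwise relaxation takes care of a fixed fraction of all error components. This is why geometric multigrid and algebraic multigrid (AMG) can discard a fixed fraction of the unknowns on each level.

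For high-order elements, a popular coarse space consists of the linear elements on the same mesh; see Xu~\cite{Xu}, Shu, Sun and Xu~\cite{SSX}, and, for a related use of low-order elements, Heys et al.~\cite{Heys}. Lee, Leng and Zhang~\cite{LLZ} combine this auxiliary space with pointwise Gauss--Seidel in the Lagrange basis with evenly spaced nodes. For a fixed degree $k$, they prove that $K=(1-\|E\|_A^2)^{-1}$ is bounded independently of the mesh size, where $E$ is the error operator. They observe that classical AMG deteriorates as $k$ grows, and they remark that intermediate auxiliary spaces might improve their own method. This raises a question that covers both solvers: how large must the auxiliary space be for this smoother?

Evenly spaced nodes are known to be ill-conditioned. Olsen and Douglas~\cite{OD} proved exponential growth of condition numbers for tensor-product Lagrange elements. On a simplex, the Lebesgue constant is $2^k$ up to a power of $k$; see Bos~\cite{Bos}, Bloom~\cite{Bloom} and Baidakova~\cite{Bai}. These results suggest that $K$ grows like $4^k$ for the linear auxiliary space. They concern the worst modes only, however, and a coarse space exists to remove such modes. Recent work on point smoothers includes local Fourier analysis~\cite{TBH} and upper bounds for enriched aggregation spaces~\cite{PFH}. Vertex-patch smoothers are robust in $k$~\cite{SMPZ}, whereas point Jacobi is observed not to be~\cite{BM}. We know of no earlier result that counts the modes a point smoother can handle in the evenly spaced basis.

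In this paper, we give this count on shape-regular simplicial meshes in dimension $d\ge2$, for every ordering of the nodes. Let
\begin{equation}\label{eq:Psi}
\Psi(t)=\frac{k^{(d-1)/2}\,t^{(d+1)/2}}{\log(ek/t)} .
\end{equation}
For $C_0\log k\le t\le k$, with $C_0$ a constant, the largest codimension of an auxiliary space with $K\le e^t$ is comparable to $\Psi(t)$ per element (Theorem~\ref{thm:count}). On tetrahedra, a method whose $K$ is polynomial in $k$ must therefore keep all but $O(k\log k)$ of about $k^3/6$ unknowns per element. The reason is that the normalized basis functions concentrate in thin layers along the facets, where they vary on the scale $k^{-1/2}$ rather than $k^{-1}$. It follows that, for large $k$, a cycle with a fixed coarsening ratio and a fixed number of point smoothing steps is exponentially slow, whatever its strength threshold or interpolation (Theorem~\ref{thm:amg}). We also answer the question about intermediate spaces, assuming that the mesh has an interior edge (Theorem~\ref{thm:poly}). Up to powers of $k$, halving the degree gives the same constant $4^k$ as dropping it to one, and lowering the degree by one still gives $(16/e^2)^k\approx2.17^k$.

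These results describe the behavior for large $k$. We have not tracked the constants, and we make no claim about the iteration counts for $k\le4$ reported in~\cite{LLZ}.

We use the following notation. The symbols $c$ and $C$ denote positive constants that depend only on $d$ and the shape regularity of the mesh. We write $X\lesssim Y$ for $X\le CY$ and $X\preceq Y$ for $X\le k^CY$, where always $k\ge2$. The relation $X\simeq Y$ means $X\preceq Y\preceq X$. For a vector $x$ and an index set $S$, we put $x_S=\sum_{j\in S}x_j$. Finally, $H(s)=-s\log s-(1-s)\log(1-s)$.

The paper is arranged as follows. In \S\ref{sec:alg}, we state the algorithm and relate its rate to the diagonally scaled stiffness matrix. In \S\ref{sec:pot}, we describe the Lagrange basis by a logarithmic potential. The counting law is proved in \S\ref{sec:count}. Multigrid cycles and intermediate spaces are treated in \S\ref{sec:mg}.

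\section{A two-level algorithm with a general auxiliary space}\label{sec:alg}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral domain. Let $\mathcal T_h$ be a conforming shape-regular mesh of $N_T$ closed simplices $T$ with diameters $h_T$. On $H_0^1(\Omega)$ we set $a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx$ and $\|v\|_A^2=a(v,v)$. We denote by $V_h^m\subset H^1_0(\Omega)$ the continuous piecewise polynomials of degree at most $m$, and we put $V_h=V_h^k$.

Let $\phi_1,\dots,\phi_{n_h}$ be the Lagrange basis of $V_h$ with evenly spaced nodes, in any order. We identify a function with its vector of nodal values. Let $\sA$ be the stiffness matrix, $\sD$ its diagonal, and $\|v\|_D^2=v^T\sD v$. The eigenvalues of $\sD^{-1}\sA$ are $\mu_1\ge\dots\ge\mu_{n_h}$. At most $\Lambda=\binom{k+d}{d}$ basis functions are nonzero on an element, so $\sA\le\Lambda\sD$.

\begin{algorithm}[Two-Level Method]\label{alg}
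Let $W$ be a subspace of $V_h$. One iteration for $a(u_h,v)=\langle f,v\rangle$, $v\in V_h$, updates the iterate $u$ as follows.

{\bf Step 1.} Find $w\in W$ with $a(u+w,v)=\langle f,v\rangle$ for all $v\in W$, and replace $u$ by $u+w$.

{\bf Step 2.} For $i=1,\dots,n_h$, replace $u$ by $u+\dfrac{\langle f,\phi_i\rangle-a(u,\phi_i)}{a(\phi_i,\phi_i)}\,\phi_i$.
\end{algorithm}

The method of~\cite{LLZ} is the case $W=V_h^1$. In AMG, $W$ is the range of the interpolation matrix. Let $P_W$ and $P_i$ be the $a$-orthogonal projections onto $W$ and ${\rm span}\{\phi_i\}$, and let $W^\perp$ be the $a$-orthogonal complement of $W$. The error operator is $E_W=(I-P_{n_h})\cdots(I-P_1)(I-P_W)$. We define
\[
K(W)=\frac1{1-\|E_W\|_A^2},\qquad
\kappa(W)=\sup_{u\in V_h\setminus\{0\}}\ \inf_{w\in W}\frac{\|u-w\|_D^2}{\|u\|_A^2},
\]
and
\[
X(v)^2=\sum_{i}\|P_iv\|_A^2=v^T\sA\sD^{-1}\sA v .
\]
The next lemma belongs to standard two-level theory~\cite{FVZ,Zik,XZ}. We include a proof to make the dependence on $k$ visible.

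\begin{Lemma}[Reduction to the Diagonal]\label{lem:diag}
If $W$ has codimension $r\ge1$, then
\begin{equation}\label{eq:kappa}
\tfrac14\kappa(W)\le K(W)\le\Lambda^2\kappa(W),\qquad
\kappa(W)=\sup_{v\in W^\perp\setminus\{0\}}\frac{\|v\|_A^2}{X(v)^2}\ge\frac1{\mu_r}.
\end{equation}
\end{Lemma}

\begin{proof}
The number $X(v)$ is the norm of the functional $a(v,\cdot)$ with respect to $\|\cdot\|_D$. By duality, $\inf_{w\in W}\|u-w\|_D=\sup_{v\in W^\perp}a(v,u)/X(v)$. Maximizing over $u$ gives the formula for $\kappa(W)$, and the Courant--Fischer theorem gives $\kappa(W)\ge1/\mu_r$.

For $v\in W^\perp$, put $v^{(0)}=v$, $z_i=P_iv^{(i-1)}$ and $v^{(i)}=v^{(i-1)}-z_i$. Then
\[
Y^2:=\|v\|_A^2-\|E_Wv\|_A^2=\sum_i\|z_i\|_A^2,
\]
and $1/K(W)$ is the infimum of $Y^2/\|v\|_A^2$ over $W^\perp$. On the one hand,
\[
Y^2\le2a(v,v-E_Wv)=2\sum_ia(P_iv,z_i)\le2X(v)Y .
\]
On the other hand, $P_iv=P_i(z_1+\dots+z_i)$, so
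\[
\|P_iv\|_A^2\le\Lambda\sum_{T\subset{\rm supp}\,\phi_i}\ \sum_j|z_j|_{1,T}^2 .
\]
Summing over $i$ yields $X(v)\le\Lambda Y$. The two bounds on $K(W)$ follow.
\end{proof}

We need two standard facts about polynomials. First, the Markov and Nikolskii inequalities give, for $v$ of degree at most $k$,
\begin{equation}\label{eq:inv}
|v|_{1,T}^2\preceq h_T^{d-2}\|v\|_{L^\infty(T)}^2,\quad\text{with $\simeq$ if $v$ has a zero in $T$.}
\end{equation}
Second, let $G$ have degree at most $m\le n\le k$ on a simplex of dimension $d'\le d$ with barycentric coordinates $y$. Write $G=\sum_{|\gamma|=n}b^n_\gamma(G)B_\gamma$, where $B_\gamma=\frac{n!}{\gamma!}y^\gamma$ are the Bernstein polynomials. Then
\begin{equation}\label{eq:bern}
\|G\|_\infty\le\max_\gamma|b_\gamma^n(G)|\preceq\Big(\prod_{i=0}^{m-1}\frac{n+d'+1+i}{n-i}\Big)^{1/2}\|G\|_\infty .
\end{equation}
The first inequality holds because the $B_\gamma$ are a nonnegative partition of unity. For the second, Derriennic~\cite{Der} showed that the operator $f\mapsto\sum_\gamma(\int fB_\gamma/\int B_\gamma)B_\gamma$ multiplies the $L^2$-orthogonal polynomials of degree $l\le n$ by $\lambda_l=\prod_{i<l}\frac{n-i}{n+d'+1+i}$. Let $f$, of degree at most $m$, be the preimage of $G$. Then $\sum_\gamma b^n_\gamma(G)^2\int B_\gamma=\int fG\le\lambda_m^{-1}\int G^2$, and the mean of $B_\gamma$ is $1/\binom{n+d'}{d'}$.

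\section{Potential formulation of the Lagrange basis}\label{sec:pot}

We identify each element with $\Sigma=\{x\in[0,1]^{d+1}:x_0+\dots+x_d=1\}$ through barycentric coordinates. The nodes are $\xi=\alpha/k$ with $|\alpha|=k$, and the local basis functions are
\[
\phi_\alpha(x)=\prod_{j=0}^d\binom{kx_j}{\alpha_j}.
\]
As in the classical analysis of the Runge phenomenon, we replace each product by a logarithmic potential. For $z\in\mathbb C$ and $s\in[0,1]$, let
\[
\beta(z,s)=\int_0^s\log\frac{|z-u|}{u}\,du .
\]
For real $x\ge0$, integration gives
\begin{equation}\label{eq:real}
\beta(x,s)=xH(s/x)\quad(x>s),\qquad\beta(x,s)=-sH(x/s)\quad(x\le s),
\end{equation}
with $\beta(0,0)=0$. Substituting $u\mapsto1-u$ in the second term below gives
\begin{equation}\label{eq:refl}
\beta(z,s)+\beta(1-z,1-s)=\beta(z,1)+H(s).
\end{equation}

\begin{Lemma}[Properties of the Potential]\label{lem:beta}
\mbox{}
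\begin{enumerate}
\item[(a)] For $|z|\le3$ and integers $0\le n\le k$, we have $|\binom{kz}{n}|\preceq e^{k\beta(z,n/k)}$. This holds with $\simeq$ if ${\rm dist}(kz,\mathbb Z)\ge1/(d+1)$.
\item[(b)] If $|z-z'|\le\rho$, then $|\beta(z,s)-\beta(z',s)|\lesssim\rho\log(2+1/\rho)$.
\item[(c)] For real $x,y$, we have $0\le\beta(x+\ii y,s)-\beta(x,s)\le\pi|y|$. If $x>s$, the difference is also at most $y^2/(2(x-s))$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The function $g(u)=\log\max(|kz-u|,1)$ is monotone on each side of ${\rm Re}\,kz$ and takes values in $[0,\log4k]$ on $[0,k]$. Hence $\sum_{i<n}g(i)$ differs from $\int_0^ng$ by $O(\log k)$, and $\int_0^ng$ differs from $\int_0^n\log|kz-u|\,du$ by at most $2$. Moreover, $\log|kz-i|\le g(i)$, with equality for all but two integers $i$. Together with Stirling's formula, this proves (a). The difference in (b) is at most $2\int_0^1\log(1+\rho/u)\,du$. The difference in (c) equals $\frac12\int_0^s\log(1+y^2/(x-u)^2)\,du$. Extending the integral to $\mathbb R$ gives the first bound, and $\log(1+p)\le p$ gives the second.
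\end{proof}

For $\xi\in\Sigma$ and $z\in\mathbb C^{d+1}$, we now set
\[
\Phi(z,\xi)=\sum_{j=0}^d\beta(z_j,\xi_j),\qquad\Theta(\xi)=\max_{S\subset\{0,\dots,d\}}H(\xi_S),\qquad\epsilon=\frac1{4(d+1)} .
\]
The factor $\binom{kx_j}{\alpha_j}$ oscillates for $x_j<\xi_j$ and is smooth for $x_j$ well above $\xi_j$. The next lemma shows that $\phi_\alpha$ can be near its maximum only where each factor is smooth or its coordinate is close to $0$ or $1$.

\begin{Lemma}[Concentration]\label{lem:key}
For $x,\xi\in\Sigma$, let $\delta(x,\xi)=\Theta(\xi)-\Phi(x,\xi)$. Then $\min_x\delta(x,\xi)=0$. Moreover, there is $c_0=c_0(d)>0$ such that, for each $j$,
\begin{equation}\label{eq:key}
\xi_j\ge(1-\epsilon)x_j\quad\Longrightarrow\quad\delta(x,\xi)\ge c_0\,x_j(1-x_j).
\end{equation}
\end{Lemma}

\begin{proof}
Let $S=\{i:x_i>\xi_i\}$, let $U$ be its complement, and let $p=\xi_S<1$. For $i\in S$, \eqref{eq:real} and Pinsker's inequality give
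\begin{equation}\label{eq:pins}
\beta(x_i,\xi_i)\le-\xi_i\log p-(x_i-\xi_i)\log(1-p)-2x_i(\xi_i/x_i-p)^2 .
\end{equation}
The first two terms sum over $S$ to $H(p)+x_U\log(1-p)\le H(p)-p\,x_U$. Therefore
\begin{equation}\label{eq:four}
\delta\ge[\Theta(\xi)-H(p)]+p\,x_U+2\sum_{i\in S}x_i(\xi_i/x_i-p)^2+\sum_{i\in U}\xi_iH(x_i/\xi_i),
\end{equation}
and all four terms are nonnegative. To attain $\delta=0$, choose $S'$ with $H(\xi_{S'})=\Theta(\xi)$ and $\xi_{S'}>0$. Then put $x_i=\xi_i/\xi_{S'}$ on $S'$ and $x_i=0$ elsewhere.

To prove \eqref{eq:key}, assume that $\xi_j\ge(1-\epsilon)x_j$. Renumber so that $\xi_0$ is the largest coordinate of $\xi$, and put $b=1-\xi_0$. Note that $\Theta(\xi)\ge H(b)$.

\emph{Case 1: $b\ge1/3$.} Here $4\epsilon\le\xi_0\le2/3$, so $\Theta(\xi)\ge H(4\epsilon)$. If $\min(p,1-p)\le2\epsilon$, the first term of \eqref{eq:four} is at least $H(4\epsilon)-H(2\epsilon)>0$. Otherwise, the second term is at least $2\epsilon x_j$ if $j\in U$, and the third is at least $2\epsilon^2x_j$ if $j\in S$.

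\emph{Case 2: $b<1/3$ and $0\in S$.} Inequality \eqref{eq:pins} holds for any $p\in(0,1)$. With $p=\xi_0$, it gives $\beta(x_0,\xi_0)\le H(b)+(1-x_0)\log b$. Also $\beta(x_i,\xi_i)\le x_i\log2$ for $i\ge1$. Hence $\delta\ge(1-x_0)\log\frac32$, and $1-x_0\ge x_j(1-x_j)$ for every $j$.

\emph{Case 3: $b<1/3$ and $0\in U$.} Now $p\le b$, and the first term of \eqref{eq:four} is at least $H(b)-H(p)\ge(b-p)/2$. If $j\in S$, the third term is at least $2x_j(2/3-\epsilon)^2$. If $j\in U\setminus\{0\}$, then $b-p\ge\xi_j\ge x_j$. If $j=0$, we use $H(s)\ge s(1-s)$ in the fourth term and obtain
\[
\delta\ge\tfrac12(b-p)+p\,x_0+x_0(\xi_0-x_0)\ge\tfrac12x_0(1-x_0).\qedhere
\]
\end{proof}

Put $M_\alpha=e^{k\Theta(\alpha/k)}$. Then
\begin{equation}\label{eq:M}
\binom k{\alpha_j}\le M_\alpha\le2^k\ \text{ for all $j$},\qquad M_\alpha\simeq\binom k{\alpha_0}\ \text{ if }\alpha_0\ge k/2 .
\end{equation}
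Every point of $\Sigma$ is within $C/k$ of a point $x\in\Sigma$ with all $kx_j\in\frac1{d+1}+\mathbb Z$. Lemmas~\ref{lem:beta} and~\ref{lem:key} therefore give $\|\phi_\alpha\|_\infty\simeq M_\alpha$. Let $v^T_\alpha$ denote the nodal values of $v\in V_h$ on $T$. By \eqref{eq:inv},
\begin{equation}\label{eq:D}
\|v\|_D^2\simeq\sum_Th_T^{d-2}\sum_{|\alpha|=k}M_\alpha^2\,|v_\alpha^T|^2 .
\end{equation}

\section{Convergence rate estimate for general auxiliary spaces}\label{sec:count}

In this section, we assume that $C_0\log k\le t\le k$, where $C_0$ is sufficiently large in terms of $d$ and the shape regularity. We first show that the normalized functions $f_\alpha=\phi_\alpha/M_\alpha$ almost lie in a space of dimension $O(\Psi(t))$.

\begin{Lemma}[Low-Rank Approximation]\label{lem:upper}
There is a linear space $Z$ of functions on $\Sigma$ with $\dim Z\lesssim\Psi(t)$ such that, for each $\alpha$, some $\widetilde f_\alpha\in Z$ satisfies $|f_\alpha-\widetilde f_\alpha|\le e^{-t}$ on $\Sigma$.
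\end{Lemma}

\begin{proof}
Let $\tau=t/k$, so that $\Psi(t)=t^d\tau^{-(d-1)/2}/\log(e/\tau)$. We fix an integer $L\ge24/\epsilon$ with $c_0L^2>2(d+1)$, and then a sufficiently small $\tau_0$ depending on $d$ and $L$. If $\tau>\tau_0$, the polynomials of degree at most $k$ serve as $Z$. So we assume that $\tau\le\tau_0$.

The functions in $Z$ need not be continuous. By symmetry, it therefore suffices to treat $\Sigma_0=\{x\in\Sigma:x_0\ge1/(d+1)\}$. We use $z_1,\dots,z_d$ as coordinates, with $z_0=1-\sum_{j\ge1}z_j$, and we divide $\Sigma_0$ into the nonempty cells
\[
Q=\{x\in\Sigma_0:\ n_j^2\tau\le x_j<(n_j+1)^2\tau,\ 1\le j\le d\},\qquad n_j\in\{0,1,2,\dots\}.
\]
Choose a point $x^Q$ in each cell and put $\rho_j=(2n_j+1)\tau$. We call an index $j\ge1$ \emph{near} if $n_j<L$ and \emph{far} otherwise. There are $O(\tau^{-(d-l)/2})$ cells with $l$ near indices. For near $j$ we have $\rho_j\lesssim\tau$, while
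\begin{equation}\label{eq:rho}
\rho_j\le3\min\big(x_j/L,\sqrt{\tau x_j}\big)\qquad\text{for far $j$ and all }x\in Q.
\end{equation}

We approximate on each cell by a Taylor polynomial. Suppose that $|F|\le B$ on a polydisc and that we keep the powers below $q_j$ of the $j$-th variable. By Cauchy's estimates, the error is at most $CB\sum_j\vartheta_j^{q_j}$ on the concentric polydisc whose radii are reduced by factors $\vartheta_j\le1/3$. Throughout, $\xi=\alpha/k$, and Lemma~\ref{lem:beta}(a) gives
\begin{equation}\label{eq:f}
|f_\alpha(z)|\preceq e^{k(\Phi(z,\xi)-\Theta(\xi))}\qquad\text{if all }|z_j|\le3 .
\end{equation}

\emph{Cells with at least two near indices.} Let $|z_j-x_j^Q|\le3\rho_j$ for $1\le j\le d$. Replace each near coordinate of $z$ by $x^Q_j$, and call the result $z'=x+\ii y$. Then $|z-z'|\lesssim\tau$. By \eqref{eq:rho}, we have $x_j\ge x_j^Q/2$ for all $j\ge0$, so $x\in\Sigma$ and $x_0\gtrsim1$. For $j\ge1$ we have $y_j^2\lesssim\tau x_j$, and hence $y_0^2\lesssim\tau(1-x_0)$. Thus
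\[
y_j^2\lesssim\tau x_j(1-x_j),\qquad0\le j\le d .
\]
Let $\delta=\delta(x,\xi)$. We apply Lemma~\ref{lem:beta}(c) to $\beta(z'_j,\xi_j)-\beta(x_j,\xi_j)$. If $\xi_j<(1-\epsilon)x_j$, this difference is at most $y_j^2/(2\epsilon x_j)\lesssim\tau$. Otherwise it is at most $\pi|y_j|\lesssim\sqrt{\tau\delta}$, by \eqref{eq:key}. Consequently,
\[
\Phi(z',\xi)-\Theta(\xi)\le-\delta+C\sqrt{\tau\delta}+C\tau\le C'\tau .
\]
Lemma~\ref{lem:beta}(b) and \eqref{eq:f} now give $|f_\alpha(z)|\le\exp(Ct\log(1/\tau))$. Hence degree $O(t\log(1/\tau))$ in each variable suffices for accuracy $e^{-t}$ on $Q$. These cells contribute at most $C\tau^{-(d-2)/2}t^d\log^d(1/\tau)\lesssim\Psi(t)$ to the dimension.

\emph{Cells with at most one near index.} If $|f_\alpha|\le e^{-t}$ on $Q$, we approximate by zero. Otherwise, \eqref{eq:f} yields a point $x^*\in Q$ with $\delta(x^*,\xi)\le2\tau$. Since $d\ge2$, a far index exists. Hence $x_j^*(1-x^*_j)\ge L^2\tau/(d+1)$ for $j=0$ and for every far $j$. By \eqref{eq:key} and the choice of $L$,
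\begin{equation}\label{eq:smooth}
\xi_j<(1-\epsilon)x_j^*\qquad\text{for $j=0$ and every far $j$.}
\end{equation}
This is impossible if all indices are far, because the coordinates of $\xi$ and of $x^*$ both sum to one. So exactly one index is near, say $j=d$, and summing \eqref{eq:smooth} gives $\xi_d>\epsilon$.

We now use a polydisc that is much wider in the direction normal to the facet:
\[
|z_j-x_j^Q|\le3\rho_j\quad(1\le j<d),\qquad|z_d|\le r:=\big(\lfloor k\sqrt\tau\rfloor+\tfrac12\big)/k .
\]
Here $\frac12\sqrt\tau\le r\le\frac32\sqrt\tau$. Let $z=x+\ii y$ lie in this polydisc. For $0\le j<d$, \eqref{eq:rho} and the choices of $L$ and $\tau_0$ give $|z_j-x_j^*|\le\epsilon x_j^*/2$ and $y_j^2\lesssim\tau x_j^*$. In particular, $x_j-\xi_j\ge\epsilon x_j^*/2$. Using Lemma~\ref{lem:beta}(c), the concavity of $H$, and Lemma~\ref{lem:beta}(c) again, we find
\begin{align*}
\sum_{j<d}\beta(z_j,\xi_j)&\le\sum_{j<d}x_jH(\xi_j/x_j)+C\tau\\
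&\le\beta(1-x_d,1-\xi_d)+C\tau\le\beta(1-z_d,1-\xi_d)+C\tau .
\end{align*}
By \eqref{eq:refl}, it follows that $\Phi(z,\xi)\le\Theta(\xi)+\beta(z_d,1)+C\tau$.

Let $g(z_d)=\binom{kz_d}{k}$, which does not depend on $\alpha$. Since $r<\epsilon<\xi_d$, each zero of $g$ in $|z_d|\le r$ is a zero of $\binom{kz_d}{\alpha_d}$. These zeros are simple, so $f_\alpha/g$ is holomorphic in the polydisc. On $|z_d|=r$ we have ${\rm dist}(kz_d,\mathbb Z)\ge1/2$, and therefore $|g|\simeq e^{k\beta(z_d,1)}$. The maximum principle gives $|f_\alpha/g|\le e^{Ct}$ on the whole polydisc.

On $Q$ we have $|g|\preceq1$ and $x_d/r\le2L^2\sqrt\tau\le\tau^{1/4}$. So $f_\alpha$ is within $e^{-t}$ of $g$ times a polynomial of degree $O(t)$ in $z_1,\dots,z_{d-1}$ and of degree $O(t/\log(1/\tau))$ in $z_d$. Note that $t\ge\log(1/\tau)$. These cells contribute at most $C\tau^{-(d-1)/2}t^d/\log(1/\tau)\lesssim\Psi(t)$ to the dimension.
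\end{proof}

Next we show that the dimension in Lemma~\ref{lem:upper} cannot be reduced.

\begin{Lemma}[Stable Interior Modes]\label{lem:lower}
For each $T$, there is a space $F_T\subset V_h$ of functions supported in $T$ such that $\dim F_T\gtrsim\Psi(t)$ and $\|v\|_D^2\le e^{t/2}\|v\|_A^2$ for all $v\in F_T$.
\end{Lemma}

\begin{proof}
For a small constant $\eta\le1/8$, to be fixed before $C_0$, let
\[
m=\lfloor\eta\sqrt{kt}\rfloor,\qquad q=\lfloor\eta t/\log(ek/t)\rfloor .
\]
For large $C_0$, we have $2d\le m\le k/8$ and $1\le q\le k/8$. Choose integers $\omega_1<\dots<\omega_q$ in $[k/2,3k/4]$ with gaps at least $k/(8q)$, and put $n_l=k-\omega_l$.

On a simplex of dimension $d-1$ with barycentric coordinates $y_1,\dots,y_d$, let $\Pi$ be the space of polynomials of degree at most $m$ that are divisible by $y_1\cdots y_d$. We let $F_T$ consist of the functions
\[
v=\sum_{l=1}^q(-1)^{\omega_l}\binom k{\omega_l}^{-1}\sum_{|\gamma|=n_l}b^{n_l}_\gamma(G_l)\,\phi_{(\omega_l,\gamma)},\qquad G_1,\dots,G_q\in\Pi .
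\]
The coefficient $b_\gamma^{n_l}(G_l)$ vanishes when some $\gamma_j=0$, so only interior nodes of $T$ occur. Also, $\dim F_T=q\binom{m-1}{d-1}\gtrsim\Psi(t)$. By \eqref{eq:M} and \eqref{eq:bern},
\begin{equation}\label{eq:coef}
\max_\alpha M_\alpha|v^T_\alpha|\preceq e^{Cm^2/k}\max_l\|G_l\|_\infty .
\end{equation}

It remains to recover the $G_l$ from $v$. Write $s=kx$, and differentiate $v$ by $\partial=\partial_{s_0}-\partial_{s_1}$ at a node $s=(i,\sigma)$ with $0\le i<q$ and $|\sigma|=k-i$. The factor $\binom{s_0}{\omega_l}$ vanishes there, and its derivative is $(-1)^{\omega_l-1-i}\,i!\,(\omega_l-1-i)!/\omega_l!$. For the other factors, we use the degree elevation formula
\[
\sum_{|\gamma|=n}b_\gamma^n(G)\prod_{j=1}^d\binom{\sigma_j}{\gamma_j}=\binom{k-i}{n}\,b_\sigma^{k-i}(G).
\]
After the factorials cancel, we obtain
\[
\partial v(i,\sigma)=(-1)^{i+1}\binom ki^{-1}b_\sigma^{k-i}(\widetilde G_i),\qquad\widetilde G_i:=\sum_{l=1}^q\frac{G_l}{\omega_l-i}.
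\]
Markov's inequality and the first part of \eqref{eq:bern} give $\|\widetilde G_i\|_\infty\preceq(ek/q)^q\|v\|_\infty$.

Now fix $y$. The function $p(s)=\prod_l(\omega_l-s)\sum_lG_l(y)/(\omega_l-s)$ is a polynomial of degree less than $q$, and $|p(i)|\le k^q\|\widetilde G_i\|_\infty$. Interpolation at $0,\dots,q-1$ and the spacing of the $\omega_l$ show that
\[
|G_l(y)|\Big(\frac k{16q}\Big)^{q-1}(q-1)!\ \le\ |p(\omega_l)|\ \le\ \frac{(2k)^{q-1}}{(q-1)!}\,k^q\max_i\|\widetilde G_i\|_\infty .
\]
Hence $\|G_l\|_\infty\preceq(Ck/q)^{2q}\|v\|_\infty$. Inserting this in \eqref{eq:coef} gives
\[
\max_\alpha M_\alpha|v_\alpha^T|\preceq\exp\big(Cm^2/k+Cq\log(ek/q)\big)\|v\|_\infty .
\]
We have $m^2/k\le\eta^2t$ and $q\log(ek/q)\le\eta t(2+\log(1/\eta))$. We fix $\eta$ so that the exponent is at most $t/8$. Then \eqref{eq:D} and \eqref{eq:inv} yield $\|v\|_D^2\preceq e^{t/4}\|v\|_A^2$. For large $C_0$, the remaining power of $k$ is at most $e^{t/4}$.
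\end{proof}

We can now prove the main result.

\begin{Theorem}[Size of the Auxiliary Space]\label{thm:count}
Let $d\ge2$, and let the nodes be ordered arbitrarily. Define
\[
R(t)=\max\{n_h-\dim W:\ W\subset V_h,\ K(W)\le e^t\},\qquad N(t)=\#\{j:\mu_j\ge e^{-t}\}.
\]
There is $C_0$, depending only on $d$ and the shape regularity, such that for $C_0\log k\le t\le k$,
\[
N_T\Psi(t)\lesssim R(t)\lesssim N_T\Psi(t)\qquad\text{and}\qquad N_T\Psi(t)\lesssim N(t)\lesssim N_T\Psi(t).
\]
\end{Theorem}

\begin{proof}
For the upper bounds, take $Z$ and $\widetilde f_\alpha$ from Lemma~\ref{lem:upper}. The functions $v\in V_h$ with $\sum_\alpha v^T_\alpha M_\alpha\widetilde f_\alpha=0$ for every $T$ form a subspace of codimension at most $N_T\dim Z$. Such a function satisfies $\|v\|_{L^\infty(T)}\le e^{-t}\sum_\alpha M_\alpha|v_\alpha^T|$. By \eqref{eq:inv} and \eqref{eq:D}, we get $\|v\|_A^2\preceq e^{-2t}\|v\|_D^2$. Thus, for large $C_0$,
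\[
\mu_r<\tfrac14e^{-t}\qquad\text{whenever }r>N_T\dim Z .
\]
This bounds $N(t)$. It also bounds $R(t)$, since $K(W)\ge1/(4\mu_r)$ by \eqref{eq:kappa}.

For the lower bounds, let $F=\bigoplus_TF_T$, with $F_T$ from Lemma~\ref{lem:lower}. The summands are orthogonal for both norms, so $\|v\|_D^2\le e^{t/2}\|v\|_A^2$ on $F$. Hence $N(t)\ge\dim F\gtrsim N_T\Psi(t)$. Moreover, $X(v)\ge\|v\|_A^2/\|v\|_D\ge e^{-t/4}\|v\|_A$ on $F$. For $W=F^\perp$, \eqref{eq:kappa} gives $K(W)\le\Lambda^2e^{t/2}\le e^t$. So $R(t)\ge\dim F$.
\end{proof}

\begin{remark}[Polynomial Deterioration]\rm
Fix $b\ge C_0$ and take $t=b\log k$ with $k$ large. The largest codimension of a space with $K(W)\le k^b$ is then comparable to $N_T(k\log k)^{(d-1)/2}$, with constants depending on $b$. In particular, the upper bound applies to any family of auxiliary spaces that converges uniformly in $k$. The space $F^\perp$ attaining this order is obtained by eliminating interior modes element by element.
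\end{remark}

\section{Multigrid cycles and intermediate spaces}\label{sec:mg}

In this section, we first extend the obstruction to complete multigrid cycles and then turn to polynomial auxiliary spaces.

By a \emph{cycle over $W$ with $\nu\ge1$ smoothing steps} we mean an error operator $E$ that is a product of factors, each of norm at most one in $\|\cdot\|_A$. At most $\nu$ factors have the form $I-\sM^{-1}\sA$ with $\sM+\sM^T\ge\sD$, and the others leave every element of $W^\perp$ unchanged. The smoothing steps include Gauss--Seidel and, when they do not increase the energy, damped Jacobi and hybrid Gauss--Seidel. The other factors include inexact and recursive coarse-grid corrections.

\begin{Theorem}[Fixed Coarsening Ratio]\label{thm:amg}
Let $0<\theta<1$. There are $c_\theta>0$ and $k_\theta$, depending only on $\theta$, $d$ and the shape regularity, with the following property. If $k\ge k_\theta$ and $\dim W\le(1-\theta)n_h$, then every cycle over $W$ with $\nu$ smoothing steps has spectral radius at least $1-2\nu e^{-c_\theta k}$.
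\end{Theorem}

\begin{proof}
For large $k$ we have $n_h\ge N_T\binom{k-1}d\gtrsim N_Tk^d$. Also, $\Psi(\sigma k)\le\sigma^{(d+1)/2}k^d$ for $\sigma\le1$. By Theorem~\ref{thm:count}, we can fix $\sigma$ so that $N(t)\le\theta n_h/2$ for $t=\sigma k$ and all large $k$. Intersect $W^\perp$ with the span of the eigenvectors for which $\mu_j<e^{-t}$. This gives a space of dimension at least $\theta n_h/2$ on which $X(v)\le e^{-t/2}\|v\|_A$.

For $v$ in this space and $z=\sM^{-1}\sA v$, we have
\[
\|z\|_D^2\le2z^T\sM z=2a(z,v)\le2\|z\|_DX(v),
\]
so $\|z\|_A\le2\sqrt\Lambda\,X(v)$. Telescoping the product $E$ then gives, for large $k$,
\[
\|v-Ev\|_A\le2\nu\sqrt\Lambda\,X(v)\le2\nu e^{-t/4}\|v\|_A .
\]
All singular values of $I-E$ in the energy norm are at most $2$, and at least $\theta n_h/2$ of them are at most $2\nu e^{-t/4}$. Hence $|\det(I-E)|^{1/n_h}\le2\nu e^{-\theta t/8}$. So some eigenvalue of $E$ is within $2\nu e^{-\theta\sigma k/8}$ of $1$.
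\end{proof}

For polynomial auxiliary spaces, we can identify the base of the exponential in the cases of most interest.

\begin{Theorem}[Intermediate Spaces]\label{thm:poly}
Let $d\ge2$, and suppose that some edge of $\mathcal T_h$ is not contained in $\partial\Omega$. For every ordering of the nodes,
\[
K(V_h^m)\simeq4^k\quad\text{for }1\le m\le\lceil k/2\rceil,\qquad K(V_h^{k-1})\simeq(16/e^2)^k .
\]
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:diag}, it suffices to estimate $\kappa(V_h^m)$, which is nonincreasing in $m$. We may assume that $k$ is large, since for bounded $k$ the claims follow from $K\ge1$ and the first upper bound below.

\emph{Upper bounds.} For $u\in V_h$, let $u'$ be $u$ minus its piecewise linear interpolant. By \eqref{eq:inv}, $h_T^{d-2}\|u'\|^2_{L^\infty(T)}\preceq|u|_{1,T}^2$. Then \eqref{eq:D} and $M_\alpha\le2^k$ give $\kappa(V_h^1)\preceq4^k$.

For degree $k-1$, define $v$ by the nodal values $v_\alpha^T=k!\,k^{-k}\,b^k_\alpha(u'|_T)$. These agree on shared faces and vanish on $\partial\Omega$, so $v\in V_h$. The function $\phi_\alpha$ equals $k^kx^\alpha/\alpha!$ up to terms of lower degree. Hence $u-v\in V_h^{k-1}$. By \eqref{eq:bern} with $m=n=k$, we have $|b_\alpha^k|\preceq2^k\|u'\|_{L^\infty(T)}$. Therefore $M_\alpha|v_\alpha^T|\preceq(4/e)^k\|u'\|_{L^\infty(T)}$, and $\kappa(V_h^{k-1})\preceq(16/e^2)^k$.

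\emph{Lower bound for degree $k-1$.} Let $\psi_0,\psi_1$ be the hat functions of the endpoints of the given edge, and let $T$ contain this edge. The product $\psi_0\psi_1$ vanishes on $\partial\Omega$ and is supported in boundedly many elements of comparable size. If $u\in V_h$ is a multiple of $\psi_0\psi_1$ with $|u|\lesssim1$, then \eqref{eq:inv} and \eqref{eq:D} give
\begin{equation}\label{eq:test}
\kappa(W)^{1/2}\succeq\inf_{w\in W}\max_\alpha M_\alpha|(u-w)^T_\alpha| .
\end{equation}
By taking real and imaginary parts, this also holds for complex $u$ and $w$.

Take $u=\psi_0\psi_1\mathsf T_{k-2}(\psi_1-\psi_0)$, where $\mathsf T_{k-2}$ is the Chebyshev polynomial. Along the edge, parametrized by $s=\psi_1$, its leading coefficient has modulus $\simeq4^k$. For $w\in V_h^{k-1}$, the $k$-th difference along the edge satisfies
\[
\Big|\sum_{i=0}^k(-1)^i\binom ki(u-w)(i/k)\Big|\simeq k!\,k^{-k}4^k\simeq(4/e)^k .
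\]
By \eqref{eq:M} and \eqref{eq:test}, $\kappa(V_h^{k-1})\succeq(16/e^2)^k$.

\emph{Lower bound for degree $n=\lceil k/2\rceil$.} Choose a triangular face of $T$ containing the edge, and let $\psi_2$ be the hat function of its third vertex. Its nodes are $(k-N,i,N-i)/k$ with $0\le i\le N\le k$. Those with a given $N$ form \emph{row $N$}. We construct a function $u$ that oscillates rapidly along row $n$, and then show that no admissible $w\in V_h^n$ can follow it.

We use the monic discrete Chebyshev polynomials $p_j(i,N)$, which are the Hahn polynomials with both parameters zero~\cite[\S9.5]{KLS}. They have total degree $j$ in $(i,N)$. For $j\le N$, they are orthogonal on $\{0,\dots,N\}$ with squared norms
\[
\nu_j(N)^2=\frac{(j!)^4}{(2j)!\,(2j+1)!}\,\frac{(N+j+1)!}{(N-j)!}.
\]
For $f=\sum_{j\le n}\widehat f_j\,p_j(\cdot,n)/\nu_j(n)$ on row $n$, their difference equation gives
\begin{equation}\label{eq:hahn}
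\sum_{i=0}^{n-1}(i+1)(n-i)|f_{i+1}-f_i|^2=\sum_{j=0}^nj(j+1)|\widehat f_j|^2 .
\end{equation}

Our test function is adapted from the highest weight spherical harmonics. Let $\ell=\lceil\sqrt k\rceil$ and $\zeta=\big(\frac1{\sqrt2},\frac12+\frac\ii{\sqrt2},\frac12-\frac\ii{\sqrt2}\big)$, and set
\[
u=(64\psi_0^2\psi_1\psi_2)^\ell\sum_{\varsigma\in\{\pm1\}^3}\Big(\sum_{j=0}^2\varsigma_j\zeta_j\sqrt{\psi_j}\Big)^{2(k-4\ell)} .
\]
The sum over signs removes odd powers of the square roots, so $u$ has degree at most $k$. The real and imaginary parts of $\zeta$ are orthonormal, and $64\psi_0^2\psi_1\psi_2\le1$. Hence $|u|\le8$.

On the triangle, $64x_0^2x_1x_2$ has a unique nondegenerate maximum at $x^*=(\frac12,\frac14,\frac14)$. So $|u|\le8\exp(-ck^{1/10})$ at distance more than $k^{-1/5}$ from $x^*$. At $x^*$, the inner sum equals $\pm1$ when all signs agree, and it has modulus at most $\sqrt3/2$ otherwise. Within distance $2k^{-1/5}$ of $x^*$ we therefore have
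\[
u=2(64x_0^2x_1x_2)^\ell\chi(x)^{2(k-4\ell)}+O(0.8^k),\qquad\chi(x)=\sum_j\zeta_j\sqrt{x_j}.
\]
At $x^*$, $\chi=1$ and $(\partial_{x_1}-\partial_{x_2})\chi=\ii\sqrt2$. Thus, uniformly in this neighborhood, consecutive values $u_i$ on row $n$ satisfy $u_{i+1}=(e^{2\sqrt2\,\ii}+o(1))u_i+O(0.8^k)$, while $(i+1)(n-i)=(\frac14+o(1))n^2$. At the node of row $n$ nearest to $x^*$, we have $|u_i|\ge c$. By \eqref{eq:hahn},
\[
\sum_jj(j+1)|\widehat u_j|^2=(\sin^2\!\sqrt2+o(1))\,n^2\sum_j|\widehat u_j|^2,\qquad\sum_j|\widehat u_j|^2\ge c^2 .
\]
Since $\sin^2\!\sqrt2>0.975>0.98^2$, we conclude that, for large $k$,
\begin{equation}\label{eq:high}
\sum_{j\ge0.49k}|\widehat u_j|^2\gtrsim1 .
\end{equation}

Suppose now that some $w\in V_h^n$ satisfies
\begin{equation}\label{eq:contra}
\binom kN|u-w|\le\frac1k\binom kn\qquad\text{on every row }N.
\end{equation}
Then $\binom kN|w|\le9\binom kn$ on row $N$. Write $w=\sum_{j\le n}r_j(N)p_j(i,N)$ with $\deg r_j\le n-j$. By orthogonality,
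\[
\binom kN\nu_j(N)|r_j(N)|\preceq\binom kn\qquad(n\le N\le k).
\]
Let $0.49k\le j\le n\le N\le0.6k$. When $N$ increases by one, $\binom kN\nu_j(N)$ is multiplied by
\[
\frac{k-N}{N+1}\Big(\frac{N+j+2}{N+1-j}\Big)^{1/2}\ge\frac23\Big(\frac{109}{11}\Big)^{1/2}-o(1)>2 .
\]
Hence $\nu_j(n)|r_j(N)|\preceq2^{n-N}$ in this range.

The degree of $r_j$ is at most $q=\lfloor k/100\rfloor+1$. We interpolate $r_j$ at the $q+1$ largest integers $N\le0.6k$, all of which satisfy $0.09k-3\le N-n\le0.1k$. The Lebesgue function of these points at $n$ is at most $(0.2k)^q/q!\le(20e)^q$. Therefore, on row $n$,
\[
|\widehat w_j|=\nu_j(n)|r_j(n)|\preceq(20e/2^9)^{k/100}\qquad(j\ge0.49k),
\]
which is exponentially small. By \eqref{eq:contra}, we also have $\sum_j|\widehat u_j-\widehat w_j|^2\le(n+1)/k^2$. Together, these bounds contradict \eqref{eq:high} for large $k$.

So \eqref{eq:contra} fails for every $w\in V_h^n$. Since $M_\alpha\ge\binom kN$ on row $N$ and $\binom kn\simeq2^k$, \eqref{eq:test} gives $\kappa(V_h^n)\succeq4^k$.
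\end{proof}

\begin{remark}[Other Degrees]\rm
By monotonicity, $(16/e^2)^k\preceq K(V_h^m)\preceq4^k$ for all $1\le m<k$, under the assumptions of Theorem~\ref{thm:poly}. We have not determined how the base changes between $m=\lceil k/2\rceil$ and $m=k-1$.
\end{remark}

\section{Conclusions}

In this paper, we determined, up to constant factors, how many unknowns pointwise Gauss--Seidel can take over from the auxiliary space in the evenly spaced Lagrange basis on simplices. If the rate may deteriorate only polynomially, their share is at most of order $k^{-(d+1)/2}(\log k)^{(d-1)/2}$. For large $k$, neither a better interpolation with a fixed coarsening ratio nor an intermediate polynomial space removes the exponential deterioration. A solver with a small auxiliary space that is meant to be robust in the degree must therefore change the basis or the smoother.

\end{document}
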